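# Without a Buffer, Failures and Collusion Multiply: A Storage Lower Bound for One-Way Private Aggregation from Domain-Separated Random Oracles

Claude

*Autonomous unpublished manuscript*

***Abstract*—A smart meter can prepare for an outage of $B$ time slots by leaving $B$ future ciphertexts with the aggregator. We ask whether short keys and a hash function can replace this buffer. We consider one-way protocols with arbitrary trusted setup, in which each slot uses its own random oracle and the meters, which keep only their keys between slots, domain-separate their successive hashing steps. Suppose that $h$ of the $N$ meters are honest, $w$ may fail, and a slot takes $q$ hash calls. We prove that every such $(\epsilon,\delta)$-differentially private protocol, with $\epsilon\le1$ and $\delta\le\epsilon^2/8$, either stores $B/\mathrm{poly}(N,q)$ bits in advance or has mean squared error $\Omega(\min\{N^2,\ N/\epsilon^2,\ (w+1)N/(h\epsilon^2)\})$. The error bound is tight up to a factor $\log(1/\delta)$. Future ciphertexts achieve $O((w+N/h)/\epsilon^2)$. In this model, therefore, storage linear in $B$ is what makes the costs of failures and collusion add rather than multiply. The proof shows that coalitions holding different keys can agree, without communication, on hash values that make the parties nearly independent. It also determines which finite two-party correlations can be generated from short keys in the same model.**

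## I. Introduction and Related Work

Demand response requires a grid operator to know the total load in every time slot. Individual readings reveal what happens inside a home, so aggregation protocols combine encryption with noise and give each household differential privacy (DP) against the aggregator [1], [20].

Two hazards increase the noise. Meters may collude with the aggregator, and their noise then protects nobody. Meters may also fail, leaving masks that do not cancel. A reactive protocol repairs a failure with more rounds of communication [1]. A proactive protocol must manage with the reports that arrive [6].

Let $h$ of the $N$ meters be honest, and let at most $w$ fail. The meters can derive pairwise cancelling noise from shared keys [2], [18], [21]. This needs only short keys and tolerates outages of any length, but its mean squared error is of order $(w+1)\cdot N/h$ for fixed privacy parameters. Won, Ma, Yau and Rao [23] instead have each meter deposit *future ciphertexts*, which stand in for its missing reports. Their error is of order $w+N/h$. When $w=h=\sqrt N$, the first approach is no better than having every meter add its own noise, while the second improves on this by a factor $\sqrt N$. The price is a buffer. Covering an outage of $B$ slots takes storage and enrollment traffic proportional to $B$.

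A future ciphertext contains no reading, only masks and noise. One might therefore hope to regenerate it from a short seed, or to obtain the same accuracy from better keys.

Earlier lower bounds do not rule this out. Those of [4], [7] concern protocols without correlated setup. The converse in [21] concerns Gaussian noise with linear decoding. Indeed, freely correlated noise can attain the accuracy of a trusted curator [17], so a bound must account for how the correlation is produced. The usual model for symmetric cryptography is the random oracle [3], [14]. Its limits for two-party DP are known when the parties start without correlated keys [12], [15]. Those proofs let an observer ask all the likely oracle queries. With secret keys, an observer cannot find the queries that matter, and different coalitions can find different ones.

Our **main contribution** is a storage lower bound in the presence of arbitrary secret keys. Put

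$$\Phi=\min\left\{N^2,\ \frac N{\epsilon^2},\ \frac{(w+1)N}{h\epsilon^2}\right\}.$$

Theorem 2 shows that a one-way private protocol with domain-separated hashing, as defined in Sec. III, has error at least $\Phi/3200$ unless its keys and buffers together hold $B/\mathrm{poly}(N,q)$ bits. Here $q$ counts the hash calls in a slot, $\epsilon\le 1$, and $\delta\le\epsilon^2/8$.

- Compared with [21], we allow any report format, any noise distribution, and nonlinear or biased decoding.
- Compared with [4], [7], [12], [15], we allow a trusted dealer, who may correlate the keys with each other and with the oracles in any way.
- Compared with [23], we show that the linear dependence on $B$ is necessary in this model, for fixed $N$ and $q$, whenever the error is below $\Phi/3200$.

Table I summarizes the situation.

TABLE I: Storage and error of one-way aggregation.

| Scheme | Tool | Stored in advance | Mean squared error |
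|---|---|---|---|
| Local noise | None | Nothing | $O(N/\epsilon^2)$ |
| Pairwise noise [2], [18] | Hashing | Short keys | $O((w+1)N\log(1/\delta)/(h\epsilon^2))$ |
| Future ciphertexts [23] | Hashing | Linear in $B$ | $O((w+N/h)/\epsilon^2)$ |
| Buffer from a dealer (Sec. V) | Hashing | Linear in $B$ | $O((w+1)/\epsilon^2)$ |
| Obfuscated buffer (Sec. V) | Obfuscation | Short keys | $O((w+1)/\epsilon^2)$ |
| This paper (lower bound) | Domain-separated hashing | At most $B/\mathrm{poly}(N,q)$ bits | At least $\Phi/3200$ |

Our **other contributions** concern correlated randomness in general. Theorem 1 shows that, in a typical slot, fixing a small set of oracle values makes the parties nearly independent, and that every coalition of all but one party can find this same set. Theorem 3 deduces that short keys and domain-separated hashing generate only those finite two-party correlations that are independent given a common value. This is a limit on pseudorandom correlation functions [5]. The closest earlier result known to us excludes two-round extension of oblivious transfer from a random oracle [11]. It needs no domain separation, but treats that one task.

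We borrow several ideas. Fixing likely queries comes from [3], [14], and learning to imitate a party with a short secret comes from [16]. Random thresholds are used for agreement as in [13]. The last step is a reconstruction argument [8] combined with the derivative identity used in fingerprinting [10]. The new ingredient is a test for relevant oracle values that all coalitions can evaluate consistently.

The polynomial in our bound is large, so the result is asymptotic. We do not cover protocols that reuse hash outputs across slots, omit domain separation, or send messages to the meters during the outage.

## II. Preliminaries

### A. Differential privacy

**Definition 1.** *Distributions $P_0,P_1$ are $(\epsilon,\delta)$-close if $P_b(S)\le e^\epsilon P_{1-b}(S)+\delta$ for every event $S$ and $b\in\{0,1\}$.*

A private statistic whose mean responds to a bit must be noisy.

**Lemma 1.** *Let $x$ be a bit with mean in $[1/4,3/4]$. Let $U$ take finitely many real values, with $(\epsilon,\delta)$-close laws $P_0,P_1$ given $x=0,1$. Suppose that $0<\epsilon\le1$ and $\delta\le\epsilon^2/8$. If $\gamma=\mathbb E[U\mid x=1]-\mathbb E[U\mid x=0]$, then $\mathbb E(U-x)^2\ge\gamma^2/(8\epsilon^2)$.*

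*Proof:* Put $\kappa=\tanh(\epsilon/2)$ and $r=|P_1-P_0|/(P_1+P_0)$. We have
$$P_1-P_0-\kappa(P_1+P_0)=(1-\kappa)(P_1-e^\epsilon P_0),$$
and likewise with the indices exchanged. Hence $\sum(r-\kappa)_+(P_0+P_1)\le2\delta$. Since $r^2\le\kappa^2+2(r-\kappa)_+$, it follows that $\sum r^2(P_0+P_1)\le2\kappa^2+4\delta\le\epsilon^2$.

Let $\sigma=\mathbb E_{P_0}U^2+\mathbb E_{P_1}(U-1)^2$. By Cauchy–Schwarz,
$$\gamma^2\le\epsilon^2\sum_u(u-\tfrac12)^2(P_0+P_1)(u)=\epsilon^2(\sigma+\gamma-\tfrac12)\le\epsilon^2(\sigma+\gamma^2/2).$$
Thus $\sigma\ge\gamma^2/(2\epsilon^2)$. Finally, $\mathbb E(U-x)^2\ge\sigma/4$. ■

### B. Random subsets

**Lemma 2.** *Let $F$ be a uniform $k$-subset of an $h$-set $H$, where $1\le k\le h/2$. For a function $\varphi(F)$, put $\Delta_i\varphi=\mathbb E[\varphi\mid i\notin F]-\mathbb E[\varphi\mid i\in F]$. Then*
$$\frac1h\sum_{i\in H}(\Delta_i\varphi)^2\le\frac4k\,\mathbb E\varphi^2.$$

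*Proof:* Let $p=k/h$. The covariance of $\varphi$ with $\mathbf 1[i\notin F]$ is $p(1-p)\Delta_i\varphi$. The covariance matrix of these indicators has largest eigenvalue $p(1-p)h/(h-1)\le2p(1-p)$. Therefore $\sum_i(p(1-p)\Delta_i\varphi)^2\le2p(1-p)\mathbb E\varphi^2$. Now use $1-p\ge1/2$. ■

### C. Distance and information

We write $\mathrm{TV}$ for total variation distance, so that $1-\mathrm{TV}(P,P')=\sum\min(P,P')$. We use the chain rule for mutual information and Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}}$.

## III. System Model and Problem Definition

### A. Problem definition

There are $N$ meters, one aggregator and a window of $B$ slots. Meter $i$ has reading $x_{i,t}\in\{0,1\}$ in slot $t$. A lower bound for bits also applies to larger ranges. All messages and coins range over finite sets.

Hashing is modeled by independent random functions $O_1,\dots,O_B$ from a set of *addresses* $\{1,\dots,M\}$ to a finite set. The number $M$ is unrestricted. A protocol has three parts.

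- **Setup.** A dealer produces an $s$-bit string $K=(K_0,K_1,\dots,K_N)$. It may depend arbitrarily on the oracles, but not on the readings. Meter $i$ receives $K_i$. The aggregator receives $K_0$, which includes any buffer.
- **Reporting.** Meter $i$ computes its report from $t$, $K_i$, $x_{i,t}$, fresh coins and queries to $O_t$.
- **Decoding.** If the meters in $F$ have failed, the aggregator computes $Y_{t,F}\in[0,N]$ from $t$, $F$, $K_0$, the other reports of slot $t$ and queries to $O_t$. The decoder is deterministic, but can draw coins from the oracle.

Let $q\ge1$ bound the sum of all parties' worst-case query counts in one slot. The error is
$$\mathrm{Err}_w=\max_{|F|\le w}\ \max_x\ \frac1B\sum_{t=1}^B\mathbb E\Big(Y_{t,F}-\sum_{i\notin F}x_{i,t}\Big)^2.$$

### B. Trust model

An adversary against a set $H$ of honest meters receives $K_0$, the keys of the meters outside $H$, and all reports of $H$. As usual in the random oracle model, its queries are limited but its computation is not.

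**Definition 2.** *A protocol is $(\epsilon,\delta)$-private for $h$ honest meters against $\Lambda$ queries if the following holds for every $H$ of size $h$ and every adversary making at most $\Lambda$ queries. On any two inputs that differ in one reading of one meter in $H$, the adversary's outputs have $(\epsilon,\delta)$-close laws.*

### C. Network and hashing model

Meters receive nothing during the window, and failed meters are silent throughout it. Whatever is retained from before the window belongs to the setup. If a working meter sends a future ciphertext for slot $t$ during the window, we count it as part of its report for slot $t$.

**Definition 3.** *A protocol of the above form is domain-separated if each meter queries addresses in increasing order. The decoder may query in any order.*

To see what this allows, prefix each hash input by the slot number and a step number, and order the inputs lexicographically. The inputs at a step may depend arbitrarily on the key, the reading, the coins and the answers from earlier steps. Sorting the calls within each step then satisfies Definition 3. Hash chains and trees of any depth within a slot are thus permitted. Nonadaptive queries always qualify. In particular, the protocol of [23] fits the model when its masks and noise are drawn from the oracle.

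## IV. Attack Description and Analysis

We split the working meters into groups. If the groups were independent, the decoder's error would be divided among them. The sum of a typical group could then be estimated too accurately for privacy. Shared oracle values make the groups dependent, so we first find and fix the values that matter. Every coalition must find the *same* values, since otherwise each might attribute the entire error to the one group it does not control.

### A. Groups and hybrid executions

Secs. IV-A to IV-C use a general setting with $m$ *groups*. Group $j$ is a randomized algorithm that depends on $t$ and on its part of $K$. It queries $O_t$ in increasing order and outputs $y_j$. A set of meters can be run as one group by always serving the smallest pending query.

A deterministic decoder reads $t,K_0,y_1,\dots,y_m$ and makes arbitrary queries. The query bounds of the groups and decoder sum to at most $q$. The *transcript* $T$ lists the $y_j$ and the decoder's queries, answers and output. *Coalition $l$* knows $K_0$ and the keys of all groups other than $l$.

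Fix $t$ and $K$. A *pinning* $W$ assigns values to some addresses. Let $\mu=\mu(K,W)$ be the law of $T$ when the oracle is uniform subject to $W$. For an unpinned address $c$, let $p_j(c)$ be the probability that group $j$ queries it, and let $p_0(c)$ be that probability for the decoder. Set these numbers to zero at pinned addresses. Define
$$p(c)=\sum_{j\ge1}p_j(c),\qquad u(c)=\sum_{1\le j<j'}p_j(c)p_{j'}(c).$$
Then $\sum_cp(c)\le q$ and $u(c)\le p(c)^2/2$.

For $0\le a\le M$, *hybrid $a$* uses oracles $O^0,O^1,\dots,O^m$, all extending $W$. At an unpinned address $c\le a$ they have independent uniform values. At an unpinned address $c>a$ they share one uniform value. Group $j$ runs on $O^j$. A decoder query is answered from the oracle of the first group, in index order, that queried that address, or from $O^0$ if none did.

Let $\mu_a$ be the law of the transcript, so that $\mu_0=\mu$. Each group's own run has the same law in all hybrids. Put
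$$D(a)=\mathrm{TV}(\mu_a,\mu),\qquad J(c)=|D(c)-D(c-1)|.$$

**Lemma 3.** *For every address $c$, $J(c)\le u(c)$.*

*Proof:* For pinned $c$, hybrids $c-1$ and $c$ coincide. Otherwise, sample hybrid $c$. Whether a group queries $c$ depends only on its coins and its oracle below $c$. These events are independent across groups, so two or more occur with probability at most $u(c)$.

Let $j$ be the first group that queries $c$, with $j=0$ if there is none. Overwrite every oracle at $c$ with $O^j(c)$. This value is uniform and independent of the coins and of the values at other addresses, so the result is hybrid $c-1$. The transcript is unchanged unless two groups query $c$. ■

A coalition cannot tell which addresses the honest group queried. We therefore define *hybrid $(a,l)$*, which differs from hybrid $a$ only in that group $l$ comes last when decoder queries are answered. Denote its transcript by $T^l$ and its law by $\mu_a^l$. Put $D^l(a)=\mathrm{TV}(\mu_a^l,\mu)$.

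**Lemma 4.** *Suppose that group $l$ runs on an oracle $O$ that is uniform subject to $W$. Given $W$ and $y_l$, coalition $l$ can complete this run to a sample of hybrid $(a,l)$ using at most $q$ queries to $O$.*

*Proof:* For each $j\ne l$, it runs group $j$ with fresh coins on a copy of $O$ whose unpinned values at addresses up to $a$ are resampled. It answers a decoder query from the first simulated group that asked it, and otherwise from $O$. Given the run of group $l$, the unpinned values of $O$ that this run did not read are uniform. They serve as the values of $O^0$. ■

Different coalitions thus sample different hybrids. The next lemma shows that they nevertheless measure almost the same distance from $\mu$.

**Lemma 5.** *Suppose that $p_0(c)\le2\alpha$ for all $c$. Then $|D^l(a)-D(a)|\le2q\sqrt\alpha$. If hybrids $a$ and $(a,l)$ use the same oracles and coins, then $\Pr[T\ne T^l]\le D(a)+2q\sqrt\alpha$.*

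*Proof:* Let $S=\{c:p(c)\ge2\sqrt\alpha\}$, and let $\mathcal E$ be the set of transcripts in which the decoder queries $S$. Since $|S|\le q/(2\sqrt\alpha)$, we have $\mu(\mathcal E)\le q\sqrt\alpha$.

Call an execution *bad* if two groups query the same unpinned address $c\le a$ outside $S$. By independence, this has probability at most $\sum_{c\notin S}p(c)^2/2\le q\sqrt\alpha$. In an execution that is not bad, the two decoders receive identical answers until they query $S$. So either $T=T^l$ or both transcripts lie in $\mathcal E$. As $\mu_a(\mathcal E)\le\mu(\mathcal E)+D(a)$, the second claim follows. Moreover,
$$1-D(a)\le\mu(\mathcal E)+\sum_{T\notin\mathcal E}\min(\mu_a(T),\mu(T))\le\mu(\mathcal E)+\Pr[\text{bad}]+1-D^l(a).$$
The same inequality holds with the hybrids exchanged. ■

### B. Pinning with all the keys

Fix $0<\eta\le1/4$, and set
$$\beta=\frac{\eta^2}{q^2},\qquad L=\Big\lceil\frac{3mq}\beta\Big\rceil,\qquad \alpha=\Big(\frac{\eta\beta^{3/2}}{8q^2L}\Big)^2,$$
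$$R=\Big\lceil\frac{3q}{\alpha\eta}\Big\rceil,\qquad Q=\Big(\frac{16RL(q/\alpha+L/\beta)}{\eta^2}\Big)^2.$$
Note that $Q$ is polynomially bounded in $m$, $q$ and $1/\eta$.

The procedure $\mathrm{Pin}(K)$ starts with the empty pinning. At each step it draws fresh uniform thresholds $\alpha'\in[\alpha,2\alpha]$ and $\beta'\in[\beta,2\beta]$. It computes $p_0$ and $J$ for the current pinning, which takes no queries, and applies the first rule that is possible.

1. Pin the first address $c$ with $p_0(c)\ge\alpha'$.
2. Pin the first address $c$ with $J(c)\ge\beta'$.
3. Stop.

To pin $c$, it queries $O_t(c)$ and records the answer.

**Lemma 6.** *When the procedure stops, $p_0(c)\le\eta/q$ for all $c$ and $\mathrm{TV}(\mu_M,\mu)\le\eta$. In hybrid $M$, $\Pr[T\ne T^l]\le2\eta$ for all $l$. If $O_t$ is independent of $K$, the expected number of steps that reach Rule 2 is at most $2q/\sqrt\beta$, and the probability of taking more than $R$ steps is at most $\eta$.*

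*Proof:* At the end, $p_0(c)\le2\alpha\le\eta/q$ and $J(c)\le2\beta$ for all $c$. By Lemma 3,
$$D(M)\le\sum_cJ(c)\le\sum_c\sqrt{2\beta u(c)}\le\sqrt\beta\sum_cp(c)\le\eta.$$
Lemma 5 and $2q\sqrt\alpha\le\eta$ give the bound on $\Pr[T\ne T^l]$.

To count steps, run the groups and decoder once on $O_t$, with independent coins. Given the procedure's past, the oracle is uniform subject to the current pinning. An address chosen by Rule 1 is therefore queried by the decoder with conditional probability at least $\alpha$. Pinned addresses are distinct and there are at most $q$ queries, so Rule 1 is used at most $q/\alpha$ times in expectation.

An address chosen by Rule 2 has $p(c)\ge\sqrt\beta$ by Lemma 3. Counting the groups' queries in the same way bounds the expected uses of Rule 2 by $q/\sqrt\beta$. One further step stops the procedure. The expected total is at most $3q/\alpha$, and Markov's inequality applies. ■

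### C. Pinning without the honest keys

Coalition $l$ learns from earlier slots, in which it observes $y_l$. Its *history* initially contains the keys it knows. In each such slot it does the following.

1. Draw $K'$ from the conditional law of $K$ given the history.
2. Draw $r$ uniformly from $\{0,\dots,R-1\}$. Run $\mathrm{Pin}(K')$ for $r$ steps, or until it stops, and let $W$ be the pinning obtained.
3. For this pinning, compute $C=\{c:\sum_{j\ge1,\,j\ne l}p_j(c)\ge\beta/m\}$. List $0$ and the numbers $c-1,c$ for $c\in C$. Pad the list with zeros to length $L$, and draw a uniform entry $a$.
4. Produce a transcript $T^l$ of hybrid $(a,l)$ as in Lemma 4. Append the *observation* $(r,W,a,T^l)$ to the history.

The set $C$ depends only on the slot, $W$ and the known keys, and $|C|\le mq/\beta\le L/3$. For $c\notin C$, Lemma 3 gives
$$J(c)\le u(c)\le m\sum_{j\ge1,\,j\ne l}p_j(c)<\beta. \tag{1}$$

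Now choose a target slot $t$ uniformly. The coalition trains on slots $1,\dots,t-1$, draws $K'$ as in step 1, and runs $\mathrm{Pin}(K')$ on $O_t$ for at most $R$ steps. Call its final pinning $W'$.

For the analysis, run $\mathrm{Pin}(K)$ with the same thresholds, and call its final pinning $W$. The coalition *succeeds* if both runs make the same decisions, they stop within $R$ steps, and $\mathrm{TV}(\mu(K,W),\mu(K',W))\le\eta$. In the *ideal experiment*, $O_t$ is replaced by a fresh oracle, independent of $K$ and the earlier slots. We ignore slots after $t$.

**Theorem 1.** *Let $B\ge sQ$. The real and ideal experiments are within total variation distance $\eta$. In the ideal experiment, each coalition succeeds with probability at least $1-4\eta$. Its success is determined by $t,K,K',W$ and the thresholds. Given these, $O_t$ is uniform subject to $W$.*

*Proof:* The last two claims hold because $\mathrm{Pin}(K)$ reads only the values in $W$, and so does $\mathrm{Pin}(K')$ as long as the runs agree.

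*A typical slot reveals little.* Imagine that training continues through all $B$ slots. Write $\mathrm{Hist}_t$ for the history before slot $t$ and $\mathrm{Obs}_t$ for its observation. The oracles are independent, so the chain rule gives
$$\sum_tI(K,O_{<t};O_t)\le s,\qquad\sum_tI(K;\mathrm{Obs}_t\mid\mathrm{Hist}_t)\le s.$$
Put $\zeta=\sqrt{s/B}\le\eta$. By Pinsker's and Jensen's inequalities, the first bound puts the real and ideal experiments within distance $\zeta$.

For given $t$ and $\mathrm{Hist}_t$, let $P_k$ be the ideal law of $\mathrm{Obs}_t$ when $K=k$. Together, the two bounds put $P_K$ within expected distance $2\zeta$ of a law that depends only on $t$ and $\mathrm{Hist}_t$. If $K''$ is a further independent sample of $K$ given the history, then $\mathbb E\,\mathrm{TV}(P_K,P_{K''})\le4\zeta$.

From now on we work in the ideal experiment. Under $P_k$, the law of $(r,W,a)$ does not depend on $k$, and the transcript has conditional law $\mu_a^l(k,W)$ by Lemma 4. Define
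$$d_W(k,k')=\max_a\mathrm{TV}\big(\mu_a^l(k,W),\mu_a^l(k',W)\big),$$
where $a$ ranges over the list for $W$. Let $W_r$ and $W_r'$ be the pinnings after $r$ steps of $\mathrm{Pin}(K)$ and $\mathrm{Pin}(K')$, unchanged after stopping. Then
$$\sum_{r<R}\mathbb E\,d_{W'_r}(K,K'')\le4\zeta RL.$$

Let $A_r$ be the event that the two runs agree for $r$ steps. Given the history, $K,K',K''$ are independent and identically distributed, and are independent of the oracle and thresholds. Exchanging $K$ and $K'$ preserves $A_r$, and on $A_r$ it preserves $W_r=W'_r$. Hence $\mathbf 1_{A_r}d_{W_r}(K',K'')$ and $\mathbf 1_{A_r}d_{W_r}(K,K'')$ have the same mean. Writing $d_r=d_{W_r}(K,K')$, the triangle inequality gives
$$\sum_{r<R}\mathbb E[\mathbf 1_{A_r}d_r]\le8\zeta RL\le\frac{\eta^2}{2q/\alpha+2L/\beta}. \tag{2}$$

*Close laws give equal decisions.* Suppose that the runs agree for $r$ steps and have not stopped. Use primes for quantities computed from $K'$. Since $0$ is on the list and $\mu_0^l=\mu$, we have $\mathrm{TV}(\mu,\mu')\le d_r$. A transcript contains at most $q$ decoder queries, so $\sum_c|p_0(c)-p_0'(c)|\le2qd_r$. The sets of addresses eligible for Rule 1 therefore differ with probability at most $2qd_r/\alpha$.

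If both sets are empty, Lemma 5 applies to both keys. For every $a$ on the list,
$$|D(a)-D'(a)|\le|D^l(a)-D'^{\,l}(a)|+4q\sqrt\alpha\le2d_r+4q\sqrt\alpha.$$
By (1), only addresses in $C$ can be eligible for Rule 2. The eligible sets thus differ with probability at most
$$\sum_{c\in C}\frac{|J(c)-J'(c)|}\beta\le\frac{L(2d_r+4q\sqrt\alpha)}\beta.$$

Sum over the steps, charging the term in $\sqrt\alpha$ only to steps that reach Rule 2. By (2) and Lemma 6, the probability of a disagreement within $R$ steps is at most
$$\eta^2+\frac{2q}{\sqrt\beta}\cdot\frac{4qL\sqrt\alpha}\beta\le2\eta.$$
The run of $\mathrm{Pin}(K)$ exceeds $R$ steps with probability at most $\eta$. By (2) and Markov's inequality, the probability that $A_r$ holds with $d_r>\eta$ for some $r<R$ is also at most $\eta$. Outside these events the coalition succeeds. ■

### D. Estimating the sum of one group

We return to metering. Let all readings be independent bits with mean $\theta$. Fix a set $F$ and partition the other meters into groups $G_1,\dots,G_m$. We treat a group's readings as part of its coins. Its output consists of its readings and reports, although the decoder uses only the reports.

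In the target slot, write $x_i=x_{i,t}$ and
$$X_l=\sum_{i\in G_l}x_i,\qquad Z=Y_{t,F}-\sum_lX_l.$$
The error $Z$ is a function of the transcript, and $|Z|\le N$.

Give coalition $l$ the readings of earlier slots. It obtains $K'$ and $W'$ as in Sec. IV-C. It then runs hybrid $(M,l)$ at $W'$, using the real reports of $G_l$. Its estimate of $X_l$ is
$$V_l=(\text{decoder output})-(\text{sum of simulated readings})-b',\qquad b'=\mathbb E_{\mu(K',W')}Z.$$
This takes at most $B(R+q)\le BQ$ queries and requires no honest reading from slot $t$. We have $|V_l|\le2N$ and $V_l-X_l=Z(T^l)-b'$.

Let $\Xi$ consist of $t$, $K$, and the oracles, readings and meter coins through slot $t$. Let $\bar V_l=\mathbb E[V_l\mid\Xi]$ be the average over the coalition's coins.

**Lemma 7.** *If $B\ge sQ$, then*
$$\sum_l\mathbb E(\bar V_l-X_l)^2\le\mathbb EZ^2+O(N^3\eta), \tag{3}$$
*and for every $i\in G_l$,*
$$\mathbb E[\bar V_l(x_i-\theta)]=\mathbb E[Y_{t,F}(x_i-\theta)]+O(N\eta). \tag{4}$$
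*The implied constants are absolute.*

*Proof:* By Theorem 1 we may use the ideal experiment and assume success. This changes each second moment by $O(N^2\eta)$ and each first moment by $O(N\eta)$.

Fix $t,K,W$. In hybrid $M$, let $\Gamma_j$ be the run of group $j$, consisting of its coins, queries and answers. The variables $\Gamma_1,\dots,\Gamma_m,O^0$ are independent and determine $Z$. In this hybrid, define
$$Z_0=\mathbb E[Z\mid O^0],\qquad Z_l=\mathbb E[Z\mid\Gamma_l,O^0]-Z_0.$$
Given $O^0$, the $Z_l$ are projections of $Z$ onto mutually orthogonal spaces. By Lemma 6,
$$\sum_{l\ge1}\mathbb EZ_l^2\le\mathbb E_{\mu_M}Z^2\le\mathbb E_\mu Z^2+N^2\eta. \tag{5}$$

Next we bound $\mathrm{Var}\,Z_0$. It equals the covariance of the errors of two executions that share $O^0$ and are otherwise independent. To produce such a pair, start with two fully independent executions. Overwrite the second copy of $O^0$ with the first at the addresses queried by the first decoder.

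The second transcript changes only if the two original decoders query a common unpinned address. For independent samples of $\mu$ this has probability at most $q\max_cp_0(c)\le\eta$. For samples of $\mu_M$ it therefore has probability at most $3\eta$. Hence $\mathrm{Var}\,Z_0\le6N^2\eta$.

On success, average $V_l-X_l$ over the simulated groups only. By Lemma 4, the result is distributed as $\mathbb E[Z(T^l)\mid\Gamma_l,O^0]-b'$. We have $\Pr[T\ne T^l]\le2\eta$ and $|b'-\mathbb E_{\mu_M}Z|\le4N\eta$. Its second moment is thus
$$\mathbb EZ_l^2+\mathrm{Var}\,Z_0+O(N^2\eta)=\mathbb EZ_l^2+O(N^2\eta).$$
Averaging over the coalition's remaining coins cannot increase the second moment. The law of $(t,K,W)$ is the same for every $l$, so we can sum over $l$ and apply (5). Since $m\le N$, this proves (3).

For (4), note that $b'$ is independent of $x_i$. The transcript contains $x_i$, and $\mathrm{TV}(\mu_M^l,\mu)\le3\eta$. Hence the left side of (4) is $\mathbb E[(X_l+Z)(x_i-\theta)]+O(N\eta)$. Finally, $Y_{t,F}-(X_l+Z)$ is a sum of readings independent of $x_i$. ■

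### E. Storage lower bound

**Theorem 2.** *There is a polynomial $P$ with the following property. Let $0<\epsilon\le1$, $0\le\delta\le\epsilon^2/8$, $1\le h\le N$ and $0\le w\le N$. Suppose that a domain-separated protocol is $(\epsilon,\delta)$-private for $h$ honest meters against $B\cdot P(N,q)$ queries. Then*
$$s\ge\frac B{P(N,q)}\qquad\text{or}\qquad\mathrm{Err}_w\ge\frac\Phi{3200}.$$

*Proof:* Let $\eta=c_0/N^3$ for a small absolute constant $c_0$. Choose $P(N,q)\ge2\lceil1/\eta\rceil Q$, with $Q$ evaluated at $m=N$. We may assume that $s<B/P(N,q)$ and $\mathrm{Err}_w\le N^2/256$. Put
$$k=\min\{w,\lfloor h/2\rfloor\},\qquad n=N-k\ge\frac N2,\qquad m_0=\Big\lfloor\frac n{h-k}\Big\rfloor\ge\frac N{2h}.$$

*Choice of inputs.* Let $F$ be a uniform $k$-set, and put $f(\theta)=\mathbb EY_{t,F}$. Accuracy gives $|f(\theta)-\theta n|\le N/16\le n/8$, so $f(3/4)-f(1/4)\ge n/4$. Fix $\theta\in[1/4,3/4]$ with $f'(\theta)\ge n/2$. Differentiating the product distribution shows that, for uniform $i\notin F$,
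$$\mathbb E[Y_{t,F}(x_i-\theta)]=\theta(1-\theta)f'(\theta)/n\ge\theta(1-\theta)/2. \tag{6}$$

*Choice of coalition.* Partition the meters outside $F$ uniformly into $m_0$ groups of size $h-k$, with one further group for any remainder. Choose $l\le m_0$ uniformly and put $H=F\cup G_l$. Then $H$ is a uniform $h$-set, and $F$ is uniform within it. An adversary against $H$ can act as coalition $l$. It receives all the reports and merely pretends that $F$ has failed.

Define
$$\psi(F)=\mathbb E[V_l\mid\Xi,H,F],\qquad\varphi(F)=\psi(F)-\sum_{j\in H\setminus F}x_j.$$
By (3) and Jensen's inequality,
$$\mathbb E\varphi^2\le\mathrm{Err}_w/m_0+O(N^3\eta). \tag{7}$$

*Estimating one reading.* Choose $i\in H$ uniformly. With $\Delta_i$ as in Lemma 2, put
$$U=\begin{cases}\Delta_i\psi+\dfrac1{h-1}\displaystyle\sum_{j\in H\setminus\{i\}}x_j,&k\ge1,\\[2mm] \psi(\emptyset)-\displaystyle\sum_{j\in H\setminus\{i\}}x_j,&k=0.\end{cases}$$
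For $k\ge1$, applying $\Delta_i$ to $\sum_{j\in H\setminus F}x_j$ gives $x_i-\frac1{h-1}\sum_{j\in H\setminus\{i\}}x_j$. Thus $U-x_i=\Delta_i\varphi$. For $k=0$ we have $U-x_i=\varphi(\emptyset)$. In both cases, (7) and Lemma 2 give
$$\mathbb E(U-x_i)^2\le\frac{8\,\mathrm{Err}_w}{m_0(k+1)}+O(N^3\eta). \tag{8}$$

When $i\in F$, the value $\psi(F)$ does not depend on $x_i$. Conditioned on $i\notin F$, the index $i$ is uniform in $G_l$, and hence uniform outside $F$. So (4) and (6) give
$$\mathbb E[U\mid x_i=1]-\mathbb E[U\mid x_i=0]=\frac{\mathbb E[U(x_i-\theta)]}{\theta(1-\theta)}\ge\frac12-O(N\eta). \tag{9}$$

*Applying privacy.* The definition of $U$ involves at most two conditional means of $V_l$. Replace each by an average of $\lceil1/\eta\rceil$ samples, independent given $\Xi,H,i$. Each sample uses a new choice of $F$, partition and coalition coins. The resulting statistic $\tilde U$ has conditional mean $U$ and conditional variance $O(N^2\eta)$. It therefore also satisfies (8) and (9).

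For fixed $H,i,t$ and fixed values of all readings except $x_{i,t}$, an adversary against $H$ computes $\tilde U$ with at most $B\cdot P(N,q)$ queries. Averaging Definition 2 over these choices shows that the laws of $\tilde U$ given $x_i=0$ and $x_i=1$ are $(\epsilon,\delta)$-close.

Choose $c_0$ so that the right side of (9) is at least $2/5$ and the last term of (8) is at most $1/100$. Lemma 1 gives
$$\frac1{50\epsilon^2}\le\frac{8\,\mathrm{Err}_w}{m_0(k+1)}+\frac1{100}.$$
Hence $\mathrm{Err}_w\ge m_0(k+1)/(800\epsilon^2)$. The theorem follows from $m_0\ge N/(2h)$ and $k+1\ge\frac12\min\{h,w+1\}$. ■

In particular, suppose that $N$, $q$ and $s$ are bounded by fixed polynomials in a security parameter. A domain-separated protocol that remains private for every polynomial number of slots, against every polynomial number of queries, has error at least $\Phi/3200$ on some window of polynomial length.

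### F. Correlations obtainable from short keys

Let $\pi$ be a distribution of pairs $(y_1,y_2)$ on a finite product set, with marginals of full support. Call $\pi$ *trivial* if $y_1$ and $y_2$ are independent given some value that can be computed from either of them. One shared key generates any trivial $\pi$, up to sampling precision. The parties derive the common value by hashing and sample the rest privately. Oblivious transfer is nontrivial, as is a pair of uniform bits that agree with probability $3/4$.

A *generator* is the system of Sec. IV-A with two groups and no decoder. Call it *$\nu$-secure for $\pi$ against $\Lambda$ queries* if two conditions hold in a uniform slot.

1. The law of $(y_1,y_2)$ is within distance $\nu$ of $\pi$.
2. For each $l$, suppose that coalition $l$ sees the earlier outputs of group $l$, makes at most $\Lambda$ queries, and outputs $\chi\in[-1,1]$. Then for every function $f$ with values in $[-1,1]$,
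$$\big|\mathbb E\big[\chi\cdot\big(f(y_l)-\mathbb E_\pi[f(y_l)\mid y_{3-l}]\big)\big]\big|\le\nu.$$

The second condition is a weak form of the requirement that a party's key reveal no more about the other output than its own output does.

**Theorem 3.** *For every nontrivial $\pi$ there are $\nu>0$ and a polynomial $P_\pi$ such that every domain-separated generator that is $\nu$-secure for $\pi$ against $B\cdot P_\pi(q)$ queries has $s\ge B/P_\pi(q)$.*

*Proof:* As in [22], consider the operator $f\mapsto\mathbb E_\pi[f(y_1)\mid y_2]$. Its singular values lie in $[0,1]$. Singular functions with value $1$ satisfy $f_j(y_1)=g_j(y_2)$ almost surely. If all other singular values were zero, the density of $\pi$ relative to the product of its marginals would be $\sum_jf_j(y_1)g_j(y_2)$. The outputs would then be independent given the common value $(f_j(y_1))_j$. So there are $\rho\in(0,1)$ and unit-norm functions $f,g$ with
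$$\mathbb E_\pi[f\mid y_2]=\rho g,\qquad\mathbb E_\pi[g\mid y_1]=\rho f.$$

Suppose that $B\ge sQ$, and apply Theorem 1. Put $f_W=\mathbb E_{\mu(K,W)}f$ and $g_W=\mathbb E_{\mu(K,W)}g$. Write $\approx$ for equality up to $O_\pi(\eta+\nu)$. The outputs are independent under $\mu_M$, so Lemma 6 and the first condition give $\mathbb Ef_Wg_W\approx\rho$.

On success, coalition 1 computes $f_W$ to within $O_\pi(\eta)$ from $K'$ and $W'$. Use this estimate, suitably scaled, in the second condition. We obtain $\mathbb E[f_W(f-\rho g)]\approx0$, and so
$$\mathbb Ef_W^2\approx\rho\,\mathbb Ef_Wg_W\approx\rho^2.$$
Coalition 2 finds the same $W$, which gives $\mathbb Eg_W^2\approx\rho^2$. Since $2f_Wg_W\le f_W^2+g_W^2$, we get $\rho\le\rho^2+O_\pi(\eta+\nu)$. This is false for small enough constants $\eta$ and $\nu$. Take $P_\pi(q)\ge Q$ for this $\eta$. ■

## V. Evaluation

We compare Theorem 2 with three protocols. None involves a new technique. The first is the pairwise-noise method [2], [18]. The second is a dealer's version of [23]. The third applies the puncturing method of [19] to the second. Let $\lambda$ be the key length, and let $N$, $B$, $1/\epsilon$ and the adversary's query count be polynomial in $\lambda$. We omit negligible terms due to key guessing, sampling and rounding. All outputs are clipped to $[0,N]$.

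**Proposition 1.** *Let $0<\epsilon\le1$ and $0<\delta\le1/8$.*

*(a) A domain-separated protocol with $s=O(N^2\lambda)$ is $(\epsilon,\delta)$-private for $h$ honest meters and has error $O(\Phi\log(1/\delta))$.*

*(b) A domain-separated protocol with $s=O(N\lambda+B\log(N\lambda/\epsilon))$ is $\epsilon$-private for every $h\ge1$ and has error $O((w+1)/\epsilon^2)$.*

*(c) Given indistinguishability obfuscation and puncturable pseudorandom functions, the guarantees of (b) hold against efficient adversaries with setup size $\mathrm{poly}(N,\lambda,1/\epsilon,\log B)$.*

*Proof:* (a) Each meter adds its own Gaussian noise of variance $\sigma^2/h$. Each pair derives from a shared key another Gaussian of that variance, which one adds and the other subtracts. Summing the received reports gives error at most $(w+1)N\sigma^2/h$.

After the colluders' terms are removed, the honest reports have noise covariance $(\sigma^2/h)((h+1)I-\mathbf 1\mathbf 1^{\mathsf T})$. Its inverse has diagonal entries at most $2/\sigma^2$. Each reading is therefore protected at least as well as by the Gaussian mechanism with variance $\sigma^2/2$, and $\sigma^2=O(\log(1/\delta)/\epsilon^2)$ suffices [9]. Local noise and a constant output attain the other two terms of $\Phi$.

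(b) Let $e_{0,t},\dots,e_{N,t}$ be independent integers, each equal to $z$ with probability proportional to $e^{-\epsilon|z|/2}$. Meter $i$ derives $e_{i,t}$ from its key and reports $x_{i,t}+e_{i,t}$. The dealer draws $e_{0,t}$ and stores $z_t=\sum_{i=0}^Ne_{i,t}$ with the aggregator. Subtracting $z_t$ from the sum of the received reports leaves at most $w+1$ noise terms.

Raising $x_{i,t}$ by one is concealed by lowering $e_{i,t}$ and raising $e_{0,t}$ by one. This changes probabilities by a factor of at most $e^\epsilon$.

(c) Derive all $N+1$ noise streams from puncturable pseudorandom functions. Replace the stored table by an obfuscation of the circuit $t\mapsto z_t$, and discard the key of stream $0$. For a target $(i,t)$, puncture the keys of streams $0$ and $i$ at $t$ and hard-wire $z_t$. The circuit computes the same function, so after suitable padding the obfuscations are indistinguishable. The two punctured values can then be replaced by random ones, and the argument of (b) applies. ■

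Part (a) shows that the error in Theorem 2 is tight up to $O(\log(1/\delta))$. Part (b) shows that linear growth in $B$ is enough to escape it. Part (c) shows that, if obfuscation exists, the theorem cannot extend to all computationally secure protocols.

## VI. Conclusion

For one-way protocols built from domain-separated random oracles, we proved that the costs of failures and collusion multiply unless the stored setup grows linearly with the outage. No distribution of short keys can replace the buffer of future ciphertexts in this model. The same argument shows that such protocols cannot generate any nontrivial finite two-party correlation indefinitely. We leave open the best dependence on $N$ and $q$, and whether the results survive without separation by slot and by step.
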